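\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\step}[1]{\medskip\noindent\emph{\underline{#1}}\par\smallskip\noindent}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{A generic two-sided Slepian inequality and bilinear Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We determine exactly when the two-sided analogue of Slepian's inequality holds. Let $\xi,\eta\in\mR^l$ be centered Gaussian vectors with covariances $A,B$. Then $\mP(|\xi_i|\le c_i\ \forall i)\ge\mP(|\eta_i|\le c_i\ \forall i)$ for all thresholds \emph{if and only if} no principal minor of $A$ exceeds the corresponding minor of $B$. For arbitrary $A$ and $B$ we find the best constant in this inequality, also with closed symmetric convex sets in place of intervals. The proof uses two replicas and no interpolation.

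For bilinearly indexed processes the criterion gives $\mP(G^T\y_i\in K_i\ \forall i)\le\gamma_n(\bigcap_iK_i)$. Here $G$ is a standard Gaussian matrix, $\gamma_n$ is the standard Gaussian measure, the $\y_i$ are arbitrary unit vectors, and the $K_i$ are closed symmetric convex sets. The case of orthonormal $\y_i$ is the Gaussian correlation inequality. We also obtain a lower bound on the free energy of the bilinear model on any two finite sets of unit vectors. Up to an additive constant, it shows that replica symmetry breaking lowers the replica symmetric ground state value by a factor of at most $\sqrt2$, and this factor is optimal.

\bigskip\noindent{\bf Index Terms: Random processes; Slepian's inequality; Gaussian correlation; Bilinear models; Replicas}.

\section{Introduction}

Comparisons of Gaussian processes are a basic tool in probability, statistics, convex geometry and statistical physics. Most of them descend from Slepian's inequality \cite{Slepian}: for centered Gaussian vectors with fixed variances, the probabilities $\mP(\xi_i\le c_i\ \forall i)$ increase with the covariances. The inequalities of Chevet and Gordon \cite{Chevet,Gordon} are of this kind. So is Guerra's bound \cite{Guerra}, which is one half of the proof \cite{Tal06,Pan} of Parisi's replica symmetry breaking (rsb) formula \cite{Parisi}. Each can be proved by joining two covariances by a path and checking the sign of a derivative that involves only \emph{pairs} of indices.

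Our starting point is Stojnic's paper \cite{Stojnic}. It studies the Hamiltonian $\y^TG\x$ over arbitrary sets and, within a stationarized interpolation framework that it assumes, matches the free energy with the rsb prediction. Several bilinear models with Ising or spherical spins have since been solved \cite{CIM,CM,Hopfield}. Two features of \cite{Stojnic} lead to the question studied here. First, the covariance is the entrywise product $P\circ Q$ of two overlap matrices. Multiplication by $Q$ weakens every correlation of $P$, yet Slepian's inequality cannot use this, since the entries have both signs. Second, the models listed in \cite{Stojnic} have a symmetric set of configurations $\x$, so the bilinear partition function depends only on the \emph{absolute values} of the energies. One therefore wants to know when
\begin{equation}\label{eq:box}
\mP(|\xi_i|\le c_i\ \forall i)\ \ge\ \mP(|\eta_i|\le c_i\ \forall i)\qquad\text{for all }c_1,\dots,c_l>0 .
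\end{equation}

This two-sided problem goes back to the 1960s. \v{S}id\'ak \cite{Sidak68} showed that the direct analogue of Slepian's condition does not suffice. Known sufficient conditions include the Loewner order of the covariances \cite{Anderson}, comparison with independent coordinates \cite{Khatri,Sidak67}, shrinking the correlations by factors $\lambda_i\lambda_j$ \cite{Sidak68,DasGupta}, and conditions involving the signs of partial correlations \cite{Bolviken,Royen15}. The best known case, in which two groups of coordinates are made independent, is the Gaussian correlation inequality proved by Royen \cite{Royen,LM}. Royen's work is the closest to ours. Principal minors already appear there, and his computation gives \eqref{eq:box} along any smooth path of nonsingular covariances on which all of them increase.

We show that, for centered Gaussian vectors, \eqref{eq:box} is \emph{equivalent} to the ordering of the principal minors, whether or not such a path exists. To our knowledge no necessary and sufficient condition was known. Removing the path matters for bilinear processes. The minors of $P\circ Q$ always dominate those of $P$ when $Q$ is a correlation matrix, but already for $3\times3$ matrices there may be no monotone path between the two.

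Our proof rotates two independent replicas by $45^\circ$. This device is classical: see Lieb \cite{Lieb} and, for the correlation problem, Schechtman, Schlumprecht and Zinn \cite{SSZ}. Nakamura and Tsuji \cite{NT1,NT2} combined it with curvature bounds to show that Gaussians are extremal in inverse Brascamp--Lieb inequalities for even or centered log-concave functions. Milman \cite{Milman} deduced the correlation inequality from their result. We borrow these ideas. In those inequalities one side is a product of separate integrals. Here both sides are correlated, and we treat them by exchanging one replica at a time.

Section \ref{sec:general} proves the general comparison. Section \ref{sec:bil} applies it to bilinear processes and their free energies. Section \ref{sec:more} collects other consequences.

\section{Bilinear models and two-sided comparisons}\label{sec:general}

We describe the model and the comparison problem in Section \ref{sec:desc}, and solve the problem in Sections \ref{sec:rep} and \ref{sec:iff}.

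\subsection{Mathematical description}\label{sec:desc}

Throughout, $G\in\mR^{m\times n}$, $\g\in\mR^n$ and $\h\in\mR^m$ have independent standard normal entries, and $\gamma_n$ is the law of $\g$. A set $K$ is symmetric if $K=-K$. A correlation matrix is a positive semidefinite matrix with unit diagonal. For nonempty finite sets of unit vectors $\cX\subset\mR^n$ and $\cY\subset\mR^m$, the bilinear free energy is
\begin{equation}\label{eq:F}
F(\beta)=\mE\log\sum_{\x\in\cX}\sum_{\y\in\cY}e^{\beta\y^TG\x}.
\end{equation}
The object of \cite{Stojnic} is the limit of $F(\beta)/(\beta\sqrt n)$. For any pairs $(\x_i,\y_i)$, the energies $\y_i^TG\x_i$ have covariance $P\circ Q$, where $P_{ij}=\x_i^T\x_j$ and $Q_{ij}=\y_i^T\y_j$. If $\cX$ is symmetric, the exponential in \eqref{eq:F} can be replaced by $\cosh$.

We pose the comparison problem for vector valued coordinates. Let $\xi=(\xi_1,\dots,\xi_l)$ and $\eta=(\eta_1,\dots,\eta_l)$ be centered Gaussian vectors in $\mR^d=\mR^{d_1}\oplus\dots\oplus\mR^{d_l}$. Their covariances $A$ and $B$ may be singular. A \emph{potential} is a function
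\[
V(z)=\sum_{i=1}^lV_i(z_i),
\]
where each $V_i:\mR^{d_i}\to[0,\infty]$ is even, convex and lower semicontinuous, with $V_i(0)=0$. We want to compare
\[
I_A(V)=\mE e^{-V(\xi)}\qquad\text{and}\qquad I_B(V)=\mE e^{-V(\eta)}.
\]

A \emph{product subspace} is a subspace $E=E_1\oplus\dots\oplus E_l$ with $E_i\subset\mR^{d_i}$. Write $\det A_E=\det(U^TAU)$, where the columns of $U$ form an orthonormal basis of $E$, and set $\det A_{\{0\}}=1$. Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(A,B)=\inf\left\{\sqrt{\frac{\det B_E}{\det A_E}}\ :\ E\text{ a product subspace},\ \det A_E>0\right\}\in[0,1].
\end{equation}
If all $d_i=1$, product subspaces correspond to subsets $S\subset\{1,\dots,l\}$, and the determinants are the principal minors $\det A_S$ and $\det B_S$.

\subsection{A two-replica approach}\label{sec:rep}

We prove that $I_A(V)\ge\kappa I_B(V)$ for three successively larger classes of potentials.

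\subsubsection{Quadratic potentials}

Let $V(z)=\frac12z^T\Lambda z$, with $\Lambda$ positive semidefinite and block diagonal. Then $I_A(V)=\det(I+\Lambda A)^{-1/2}$. Choose an orthonormal eigenbasis $e_1,\dots,e_d$ of $\Lambda$ in which every vector lies in a single block, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues. Each $E(T)=\operatorname{span}\{e_j:j\in T\}$ is a product subspace, and
\[
\det(I+\Lambda A)=\sum_{T\subset\{1,\dots,d\}}\Big(\prod_{j\in T}\lambda_j\Big)\det A_{E(T)} .
\]
Comparing term by term gives
\begin{equation}\label{eq:quad}
\det(I+\Lambda B)\ge\kappa^2\det(I+\Lambda A).
\end{equation}
For $\epsilon\ge0$, the matrix $\Lambda'=(I+\epsilon\Lambda)^{-1}\Lambda$ is again positive semidefinite and block diagonal, and
\[
\det\big(I+\Lambda(A+\epsilon I)\big)=\det(I+\epsilon\Lambda)\det(I+\Lambda'A).
\]
The same identity holds for $B$. Applying \eqref{eq:quad} to $\Lambda'$ proves the following.

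\begin{observation}\label{obs:quad}
For every quadratic potential $V$ and every $\epsilon\ge0$, we have $I_{A+\epsilon I}(V)\ge\kappa(A,B)\,I_{B+\epsilon I}(V)$.
\end{observation}

\subsubsection{Potentials of bounded curvature}

Fix $M>0$. Let $\cV_M$ be the set of finite potentials $V$ for which $\frac M2\|z\|_2^2-V(z)$ is convex. Assume here that $A$ is nonsingular. We show in three steps that the ratio $I_A/I_B$ has a quadratic minimizer in $\cV_M$.

\step{1) Existence of a minimizer}
An even convex function is smallest at the origin. Hence $0\le V(z)\le\frac M2\|z\|_2^2$ for all $V\in\cV_M$. Being convex, these functions are uniformly Lipschitz on each bounded set. The defining conditions of $\cV_M$ pass to limits, so $\cV_M$ is compact under locally uniform convergence. The functionals $I_A$ and $I_B$ are positive on $\cV_M$, and they are continuous by bounded convergence. Therefore
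\[
c=\min_{V\in\cV_M}\frac{I_A(V)}{I_B(V)}>0
\]
is attained.

\step{2) Exchanging the replicas}
For $u\in\mR^d$ define
\[
(T_uV)(v)=V\Big(\frac{u+v}{\sqrt2}\Big)+V\Big(\frac{u-v}{\sqrt2}\Big)-2V\Big(\frac u{\sqrt2}\Big).
\]
This is a sum over the blocks of even functions of $v_i$ that vanish at zero. The map $T_u$ is linear, preserves convexity, and fixes $\frac M2\|\cdot\|_2^2$. It therefore maps $\cV_M$ into itself.

Let $V$ be any minimizer, and put
\[
\Gamma(u,v)=\exp\left(-V\Big(\frac{u+v}{\sqrt2}\Big)-V\Big(\frac{u-v}{\sqrt2}\Big)\right).
\]
Since $V$ is even, $\Gamma(u,v)=\Gamma(v,u)$. By the definition of $c$, for every $u$,
\begin{equation}\label{eq:Delta}
\Delta(u):=\mE\Gamma(u,\xi)-c\,\mE\Gamma(u,\eta)=e^{-2V(u/\sqrt2)}\big(I_A(T_uV)-c\,I_B(T_uV)\big)\ge0 .
\end{equation}

Take $\xi,\xi',\eta,\eta'$ independent, where $\xi'$ and $\eta'$ are replicas of $\xi$ and $\eta$. The vectors $(\xi'\pm\xi)/\sqrt2$ are independent with covariance $A$, so $\mE\Gamma(\xi',\xi)=I_A(V)^2$. Likewise $\mE\Gamma(\eta',\eta)=I_B(V)^2$. The symmetry of $\Gamma$ gives $\mE\Gamma(\xi',\eta)=\mE\Gamma(\eta',\xi)$. These mixed terms cancel in the sum
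\begin{equation}\label{eq:key}
\mE\Delta(\xi')+c\,\mE\Delta(\eta')=I_A(V)^2-c^2I_B(V)^2=0 .
\end{equation}
Both terms on the left are nonnegative, so $\mE\Delta(\xi')=0$. The function $\Delta$ is continuous and $\xi'$ has full support. Hence $\Delta$ vanishes identically. By \eqref{eq:Delta}, \emph{every $T_u$ maps minimizers to minimizers}.

\step{3) Extracting a quadratic minimizer}
By Alexandrov's theorem, a finite convex function has a second order Taylor expansion at almost every point. Take a minimizer $V$ and choose $u$ so that $u/\sqrt2$ is such a point. The Hessian $\Lambda$ there is positive semidefinite. It is block diagonal, because $V$ is a sum over the blocks. By the second step $W=T_uV$ is a minimizer, and
\[
W(v)=\tfrac12v^T\Lambda v+o(\|v\|_2^2)\qquad\text{as }v\to0 .
\]
Since $W$ is even, $(T_0W)(v)=2W(v/\sqrt2)$. Iterating $T_0$ shows that $v\mapsto2^jW(2^{-j/2}v)$ is a minimizer for every $j$. These functions converge locally uniformly to $\frac12v^T\Lambda v$, which is therefore a minimizer too.

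\begin{observation}\label{obs:min}
If $A$ is nonsingular, the minimum of $I_A/I_B$ over $\cV_M$ is attained at a quadratic potential.
\end{observation}

\subsubsection{Arbitrary potentials}

Now let $A$ and $B$ be arbitrary. Apply Observation \ref{obs:min} to $A+\epsilon I$ and $B+\epsilon I$, and then use Observation \ref{obs:quad}. This gives $I_{A+\epsilon I}(V)\ge\kappa I_{B+\epsilon I}(V)$ for all $V\in\cV_M$ and $\epsilon>0$. Since $e^{-V}$ is bounded and continuous, we may let $\epsilon\to0$.

For an arbitrary potential $V$, consider its Moreau envelope
\[
V^M(z)=\inf_{z'}\Big(V(z')+\tfrac M2\|z-z'\|_2^2\Big).
\]
The infimum splits over the blocks, and $V^M$ is a finite potential. The function $\frac M2\|z\|_2^2-V^M(z)$ is a supremum of affine functions, so $V^M\in\cV_M$. Lower semicontinuity gives $V^M\uparrow V$ as $M\to\infty$. By bounded convergence, $I_A(V)\ge\kappa I_B(V)$. We have arrived at our main result.

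\begin{theorem}\label{thm:main}
Let $\xi,\eta$ be centered Gaussian vectors in $\mR^{d_1}\oplus\dots\oplus\mR^{d_l}$ with covariances $A,B$, and let $\kappa$ be as in \eqref{eq:kappa}. Then $\mE e^{-V(\xi)}\ge\kappa\,\mE e^{-V(\eta)}$ for every potential $V$. In particular, for all closed symmetric convex sets $K_i\subset\mR^{d_i}$,
\begin{equation}\label{eq:main}
\mP(\xi_i\in K_i\ \forall i)\ \ge\ \kappa\;\mP(\eta_i\in K_i\ \forall i).
\end{equation}
For every pair $A,B$, the constant $\kappa$ in \eqref{eq:main} is the best possible.
\end{theorem}

\begin{proof}
The first statement was proved above. For nonempty $K_i$, \eqref{eq:main} is the case where $V_i$ is $0$ on $K_i$ and $\infty$ elsewhere.

For optimality, take a product subspace $E$ of dimension $k$ with $\det A_E>0$, and fix an orthonormal basis of each $E_i$. Let $K_i$ consist of the vectors whose inner products with the basis of $E_i$ all lie in $[-t,t]$. As $t\to0$,
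\[
\frac{(2\pi)^{k/2}}{(2t)^k}\,\mP(\xi_i\in K_i\ \forall i)\longrightarrow(\det A_E)^{-1/2}.
\]
The same holds for $\eta$ and $B$. If $\det B_E=0$ the limit is $+\infty$, because the projection of $\eta$ onto $E$ is then a centered Gaussian vector of rank below $k$. In either case the ratio of the two probabilities tends to $\sqrt{\det B_E/\det A_E}$.
\end{proof}

\subsection{Necessary and sufficient conditions}\label{sec:iff}

We specialize to scalar coordinates. For $\beta\ge0$ and weights $a_i\ge0$, not all zero, put
\begin{equation}\label{eq:Z}
Z(z)=\sum_{i=1}^la_i\cosh(\beta z_i).
\end{equation}
For a real number of replicas $n_r$, the replicated free energy is
\[
\phi_\xi(n_r)=\frac1{n_r}\log\mE Z(\xi)^{n_r},\qquad\phi_\xi(0)=\mE\log Z(\xi).
\]
It is continuous in $n_r$, since $\log Z(\xi)$ has all exponential moments.

\begin{theorem}[Two-sided Slepian inequality]\label{thm:iff}
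For centered Gaussian vectors $\xi,\eta\in\mR^l$ with covariances $A,B$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\det A_S\le\det B_S$ for all $S\subset\{1,\dots,l\}$.
\item[(b)] $\mP(|\xi_i|\le c_i\ \forall i)\ge\mP(|\eta_i|\le c_i\ \forall i)$ for all $c_1,\dots,c_l>0$.
\item[(c)] $\phi_\xi(n_r)\le\phi_\eta(n_r)$ for all weights, all $\beta\ge0$, and all real $n_r\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) says that $\kappa=1$. Condition (b) extends by monotone limits to $c_i\in[0,\infty]$, so it says that \eqref{eq:main} holds with constant $1$. The two are equivalent by Theorem \ref{thm:main}.

Assume (a). For $t>0$, the function $t(Z-Z(0))$ is a potential, so $\mE e^{-tZ(\xi)}\ge\mE e^{-tZ(\eta)}$. Up to positive constants depending only on $n_r$, the power $Z^{n_r}$ equals
\[
\int_0^\infty e^{-tZ}\,\frac{dt}{t^{1+n_r}}\quad\text{if }n_r<0,\qquad\qquad
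\int_0^\infty(1-e^{-tZ})\,\frac{dt}{t^{1+n_r}}\quad\text{if }0<n_r<1 .
\]
This proves (c) in both ranges. The values $n_r=0$ and $n_r=1$ follow by continuity.

Assume (c), and fix a nonempty $S$ and $t>0$. Take $a_i=1/|S|$ on $S$ and $a_i=0$ elsewhere, together with $n_r=-k$ and $\beta^2=t|S|/k$. Then $Z^{-k}\le1$, and
\[
Z(z)^{-k}\longrightarrow\exp\Big(-\frac t2\sum_{i\in S}z_i^2\Big)\qquad\text{as }k\to\infty .
\]
Hence $\det(I+tA_S)\le\det(I+tB_S)$. Dividing by $t^{|S|}$ and letting $t\to\infty$ gives (a).
\end{proof}

When the variances agree, the minors of order two in (a) require $|A_{ij}|\ge|B_{ij}|$, the natural guess for a two-sided Slepian condition. The higher minors are exactly what that guess leaves out.

\section{Comparison of bilinearly indexed random processes}\label{sec:bil}

We use Oppenheim's inequality \cite{Oppenheim}: if $A$ is positive semidefinite and $Q$ is a correlation matrix of the same size, then
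\begin{equation}\label{eq:opp}
\det(A\circ Q)\ge\det A .
\end{equation}
Theorem \ref{thm:main} turns it into an inequality between probabilities, with no assumption on signs.

\begin{theorem}\label{thm:bil}
In the setting of Theorem \ref{thm:main}, suppose that the blocks of the covariances satisfy $B_{ij}=Q_{ij}A_{ij}$ for an $l\times l$ correlation matrix $Q$. Then $\kappa(A,B)=1$. Consequently, the following hold for any unit vectors $\y_1,\dots,\y_l\in\mR^m$.
\begin{enumerate}
\item[(i)] For all closed symmetric convex sets $K_1,\dots,K_l\subset\mR^n$,
\begin{equation}\label{eq:bil}
\mP(G^T\y_i\in K_i\ \forall i)\ \le\ \gamma_n(K_1\cap\dots\cap K_l).
\end{equation}
\item[(ii)] For all $\x_1,\dots,\x_l\in\mR^n$, statements (b) and (c) of Theorem \ref{thm:iff} hold for $\xi_i=\g^T\x_i$ and $\eta_i=\y_i^TG\x_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be a product subspace, and form $U$ from orthonormal bases of the $E_i$. Then $U^TBU=(U^TAU)\circ\widetilde Q$, where $\widetilde Q$ is obtained from $Q$ by repeating its $i$-th row and column $\dim E_i$ times. This is again a correlation matrix, so \eqref{eq:opp} gives $\det B_E\ge\det A_E$. Hence $\kappa=1$.

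Now let $Q_{ij}=\y_i^T\y_j$. For (i), take $\xi_i=\g$ and $\eta_i=G^T\y_i$, so that $A_{ij}=I_n$ and $B_{ij}=Q_{ij}I_n$. In (ii), the covariances are $P$ and $P\circ Q$.
\end{proof}

Theorem \ref{thm:bil} has instances that no monotone interpolation reaches. Take $l=3$ and unit vectors with $\x_i^T\x_j=\frac12$ and $\y_i^T\y_j=-\frac12$ for $i\ne j$. The off-diagonal entries of $P\circ Q$ are then $-\frac14$. Suppose that a continuous path of $3\times3$ covariances $C(t)$ led from $P$ to $P\circ Q$, with all probabilities in \eqref{eq:box} nonincreasing along it. By Theorem \ref{thm:iff}, all principal minors would be nondecreasing. This forces $C_{ii}(t)=1$ and $|C_{ij}(t)|\ge\frac14$ throughout. The product $C_{12}C_{13}C_{23}$ could then never vanish, although it goes from $\frac18$ to $-\frac1{64}$. Changing the signs of coordinates does not help, because it preserves this product.

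The comparison also holds for nested expectations of the type used in \cite{Stojnic}. Fix $1=m_0>m_1>\dots>m_r>0$. Let $\xi^{(1)},\dots,\xi^{(r+1)}\in\mR^l$ be independent centered Gaussian vectors with covariances $A^{(k)}$. With $Z$ as in \eqref{eq:Z}, define
\[
\zeta_0=Z\Big(\sum_{k=1}^{r+1}\xi^{(k)}\Big),\qquad
\zeta_k=\mE_{\xi^{(k)}}\zeta_{k-1}^{m_k/m_{k-1}}\quad(1\le k\le r),\qquad
\psi=\frac1{m_r}\mE\log\zeta_r .
\]

\begin{corollary}\label{cor:lift}
Replacing every $A^{(k)}$ by $A^{(k)}\circ Q$, with the same correlation matrix $Q$, does not decrease $\psi$.
\end{corollary}

\begin{proof}
We use the cascade representation \cite[Theorem 2.9]{Pan}. Attach an independent copy of $\xi^{(k)}$ to each vertex of depth $r+1-k$ in the tree with leaves $\mathbb N^r$. Let $\xi_\alpha$ be the sum of these vectors along the path from the root to the leaf $\alpha$. Then $\psi=\mE\log\sum_\alpha v_\alpha Z(\xi_\alpha)$, where the random probability weights $(v_\alpha)$ are independent of the Gaussian vectors and have a law that depends only on the $m_k$.

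The replacement multiplies the covariance of $\xi_{\alpha,i}$ and $\xi_{\alpha',j}$ by $Q_{ij}$, which is a correlation kernel on the pairs $(\alpha,i)$. Condition on the weights and keep finitely many leaves. The desired inequality then follows from \eqref{eq:opp} and Theorem \ref{thm:iff}(c) with $n_r=0$. Monotone convergence restores the remaining leaves.
\end{proof}

\subsection{The range of rsb corrections}

We return to the free energy \eqref{eq:F}. The linear free energy and the Gaussian width of $\cX$ are
\[
F_\cX(\beta)=\mE\log\sum_{\x\in\cX}e^{\beta\g^T\x},\qquad w(\cX)=\mE\max_{\x\in\cX}\g^T\x,
\]
and similarly for $\cY$. The standard estimates of the ground state $w(\cX,\cY)=\mE\max_{\x,\y}\y^TG\x$ are
\begin{equation}\label{eq:chevet}
\max\{w(\cX),w(\cY)\}\le w(\cX,\cY)\le w(\cX)+w(\cY);
\end{equation}
see \cite{Chevet,Gordon} or \cite[Theorem 3.1]{ChenSen}. The upper bound is the replica symmetric value. We now determine how far below it the true value can lie.

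Let $\beta_1,\beta_2\ge0$ satisfy $\beta_1^2+\beta_2^2=\beta^2$, and let $G_1,G_2$ be independent copies of $G$. Consider
\[
\Omega=\sum_{\x\in\cX}\sum_{\y\in\cY}\cosh(\beta_1\y^TG_1\x)\cosh(\beta_2\y^TG_2\x).
\]

\step{1) Bounding $\mE\log\Omega$ from below}
Condition on $G_2$ and regard the second factors as weights. Theorem \ref{thm:bil}(ii), with $n_r=0$, lets us replace $\y^TG_1\x$ by $\g^T\x$ without increasing the expected logarithm. Next condition on $\g$, and in the same way replace $\y^TG_2\x$ by $\h^T\y$. The sum now factorizes, so
\begin{equation}\label{eq:low}
\mE\log\Omega\ge\mE\log\sum_{\x\in\cX}\cosh(\beta_1\g^T\x)+\mE\log\sum_{\y\in\cY}\cosh(\beta_2\h^T\y)\ge F_\cX(\beta_1)+F_\cY(\beta_2).
\end{equation}
The last inequality uses the concavity of the logarithm and the symmetry of the laws of $\g$ and $\h$.

\step{2) Bounding $\mE\log\Omega$ from above}
Expanding both hyperbolic cosines writes $\Omega$ as the average of four partition functions, with interaction matrices $\pm\beta_1G_1\pm\beta_2G_2$. Each of these matrices has the law of $\beta G$. Each of the four logarithms $L_j$ is thus a $\beta$-Lipschitz function of a standard Gaussian matrix, with mean $F(\beta)$. Gaussian concentration gives $\mE e^{t(L_j-F(\beta))}\le e^{t^2\beta^2/2}$. Hence
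\begin{equation}\label{eq:up}
\mE\log\Omega\le\mE\max_jL_j\le F(\beta)+\beta\sqrt{2\log4}\le F(\beta)+2\beta .
\end{equation}

\begin{theorem}\label{thm:rsb}
For all nonempty finite sets of unit vectors $\cX,\cY$ and all $\beta\ge0$,
\begin{equation}\label{eq:free}
F(\beta)\ge\max_{\substack{\beta_1,\beta_2\ge0\\ \beta_1^2+\beta_2^2=\beta^2}}\big(F_\cX(\beta_1)+F_\cY(\beta_2)\big)-2\beta .
\end{equation}
In the ground state,
\begin{equation}\label{eq:ground}
\sqrt{w(\cX)^2+w(\cY)^2}-2\ \le\ w(\cX,\cY)\ \le\ w(\cX)+w(\cY).
\end{equation}
\end{theorem}

\begin{proof}
Combining \eqref{eq:low} and \eqref{eq:up} gives \eqref{eq:free}. Put $(\beta_1,\beta_2)=\beta(\cos\theta,\sin\theta)$, divide by $\beta$, and let $\beta\to\infty$. Optimizing over $\theta\in[0,\pi/2]$ gives the lower bound in \eqref{eq:ground}. The upper bound is \eqref{eq:chevet}.
\end{proof}

In the normalization of \cite{Stojnic}, the error in \eqref{eq:free} is $2/\sqrt n$ at every temperature. If all overlaps $p=\x^T\x'$ and $q=\y^T\y'$ are nonnegative, the bound follows from the usual interpolation, since $pq\le\lambda p+(1-\lambda)q$ for $\lambda\in[0,1]$. Negative overlaps are normally removed asymptotically, by perturbing the Hamiltonian and using Talagrand's positivity principle \cite{Talbook}. Theorem \ref{thm:bil} handles them in every finite dimension.

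By \eqref{eq:ground}, $w(\cX,\cY)$ is at least $1/\sqrt2$ times its replica symmetric value, minus $2$. To see that this is sharp, let $\cX$ and $\cY$ be the standard bases. As $m,n\to\infty$,
\[
w(\cX)\sim\sqrt{2\log n},\qquad w(\cY)\sim\sqrt{2\log m},\qquad w(\cX,\cY)\sim\sqrt{2\log(mn)} .
\]
The lower bound is therefore attained to leading order for every ratio of the widths, and $m=n$ gives the factor $\sqrt2$. This example is the random energy model \cite{Derrida}. The largest possible relative correction thus already occurs in a $1$-rsb model.

\section{Generality of the comparison}\label{sec:more}

Several classical inequalities are special cases. With a single block, $\kappa(A,B)=1$ means that $B-A$ is positive semidefinite, and \eqref{eq:main} is Anderson's comparison \cite{Anderson}. Theorem \ref{thm:bil} with $Q_{ij}=\lambda_i\lambda_j$ for $i\ne j$, where $\lambda_i\in[0,1]$, is \v{S}id\'ak's theorem \cite{Sidak68}. For orthonormal $\y_i$, inequality \eqref{eq:bil} reads $\prod_i\gamma_n(K_i)\le\gamma_n(\bigcap_iK_i)$, which is the Gaussian correlation inequality \cite{Royen}. None of these was used in the proofs.

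Entrywise products of covariances also arise in $p$-spin models. Let $H_p$ be the centered Gaussian process on the unit sphere with $\mE H_p(\x)H_p(\x')=(\x^T\x')^p$.

\begin{corollary}
For every nonempty finite set $\cX$ of unit vectors, $\max_{\x\in\cX}|H_p(\x)|$ is stochastically nondecreasing in the integer $p\ge1$.
\end{corollary}

\begin{proof}
Passing from $p$ to $p+1$ multiplies the covariance entrywise by the Gram matrix of $\cX$. Apply Theorem \ref{thm:bil}.
\end{proof}

The value of the constant in Theorem \ref{thm:main} yields a statement with no randomness in it: the volume of a symmetric polytope is monotone in the absolute maximal minors of its constraint matrix.

\begin{corollary}
Let $\mathbf a_1,\dots,\mathbf a_l$ span $\mR^n$, and let $\mathbf b_1,\dots,\mathbf b_l\in\mR^n$. Suppose that $|\det(\mathbf a_i)_{i\in S}|\le|\det(\mathbf b_i)_{i\in S}|$ whenever $|S|=n$. Then
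\[
\operatorname{vol}\{z:|\mathbf a_i^Tz|\le1\ \forall i\}\ \ge\ \operatorname{vol}\{z:|\mathbf b_i^Tz|\le1\ \forall i\}.
\]
\end{corollary}

\begin{proof}
Call the two polytopes $K_a$ and $K_b$, and let $A$ and $B$ be the Gram matrices of the two families. If $\det A_S>0$, then $(\mathbf a_i)_{i\in S}$ extends to a basis within the first family, and the hypothesis gives $\det B_S>0$. Hence, for small enough $\epsilon>0$,
\[
\epsilon^{2|S|}\det B_S\ge\epsilon^{2n}\det A_S
\]
for all $S$ with $|S|<n$. For $|S|=n$ this inequality is the hypothesis, and for $|S|>n$ both sides vanish. So $\kappa(A,\epsilon^2B)\ge\epsilon^n$. Theorem \ref{thm:main}, with $K_i=[-t,t]$, now gives $\gamma_n(tK_a)\ge\epsilon^n\gamma_n(\epsilon^{-1}tK_b)$. Divide by $t^n$ and let $t\to0$.
\end{proof}

\section{Conclusion}

We showed that the two-sided comparison of centered Gaussian vectors is decided by the principal minors of their covariances, and we found its optimal constant. The reason is the two-replica identity \eqref{eq:key}, which reduces all even convex potentials to quadratic ones. For bilinear processes the determinant condition is Oppenheim's inequality. This gives an extension of the Gaussian correlation inequality to arbitrary overlaps, and a bound on the effect of replica symmetry breaking that is sharp to leading order in the ground state.

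The argument uses both the evenness and the convexity of the potentials. It does not cover non-symmetric convex sets, or the min-max events of Gordon's theorem. We leave open whether these admit determinantal criteria.

\begin{thebibliography}{99}\small

\bibitem{Hopfield} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.

\bibitem{Anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.

\bibitem{Bolviken} E. B{\o}lviken. Probability inequalities for the multivariate normal with non-negative partial correlations. \emph{Scand. J. Statist.}, 9, 1982.

\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

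\bibitem{CM} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

\bibitem{ChenSen} W.-K. Chen and A. Sen. On $\ell_p$-Gaussian-Grothendieck problem. arXiv:2012.09343, 2020.

\bibitem{Chevet} S. Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Exp. 19, 1977--78.

\bibitem{DasGupta} S. Das Gupta, M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage, and M. Sobel. Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proc. Sixth Berkeley Symp.}, vol. II, 1972.

\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.

\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

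\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.

\bibitem{Khatri} C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.}, 38, 1967.

\bibitem{LM} R. Lata{\l}a and D. Matlak. Royen's proof of the Gaussian correlation inequality. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 2017.

\bibitem{Lieb} E. H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102, 1990.

\bibitem{Milman} E. Milman. Gaussian correlation via inverse Brascamp--Lieb. arXiv preprint, 2025.

\bibitem{NT1} S. Nakamura and H. Tsuji. A generalized Legendre duality and Gaussian saturation. arXiv preprint, 2024.

\bibitem{NT2} S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv preprint, 2025.

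\bibitem{Oppenheim} A. Oppenheim. Inequalities connected with definite Hermitian forms. \emph{J. London Math. Soc.}, 5, 1930.

\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{Parisi} G. Parisi. Infinite number of order parameters for spin-glasses. \emph{Phys. Rev. Lett.}, 43, 1979.

\bibitem{Royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48, 2014.

\bibitem{Royen15} T. Royen. Some probability inequalities for multivariate gamma and normal distributions. arXiv preprint, 2015.

\bibitem{SSZ} G. Schechtman, Th. Schlumprecht, and J. Zinn. On the Gaussian measure of the intersection. \emph{Ann. Probab.}, 26, 1998.

\bibitem{Sidak67} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

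\bibitem{Sidak68} Z. \v{S}id\'ak. On multivariate normal probabilities of rectangles: their dependence on correlations. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41, 1962.

\bibitem{Stojnic} M. Stojnic. Generic proving of replica symmetry breaking. arXiv preprint, November 2023.

\bibitem{Tal06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.}, 163, 2006.

\bibitem{Talbook} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.

\end{thebibliography}

\end{document}
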